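\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Margin Maximization Rates for First-Order Methods\\ and the Price of Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order methods run on the exponential loss can be made to converge to the maximal margin classifier, and adversarial training to its robust counterpart. For an optimizer that sees only the loss and its gradient, the fastest known worst-case rate after $T$ queries is $\Oh(\log n/T^2)$, where $n$ is the number of examples. We determine the optimal rate for deterministic methods in the Euclidean geometry, up to logarithmic factors. On clean data it is $T^{-3}$. A dimension-free quasi-Newton method attains this rate, and keeps it under any known norm-bounded attack, including $\ell_\infty$. When the attack is a black box, and each example has its own unknown perturbation set that is uniformly convex of order $s$, the optimal rate is $T^{-\min\{3,\,(s+2)/(s-2)\}}$. Thus black-box adversarial training has the same exponent as clean training exactly when $s\le4$. The main technique is a form of momentum under which the Hessian of the loss changes by small total rank along the trajectory, so that it can be tracked from gradients alone.
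\end{abstract}

\section{Introduction}

When training data can be fitted in many ways, the optimizer decides which predictor is learned. Separable linear classification is the setting in which this \emph{implicit bias} is best understood. Gradient descent on an exponentially tailed loss converges in direction to the maximal margin classifier \cite{soudry,jt18}, and adversarial training (AT) converges to the classifier of maximal robust margin \cite{charles,li}. The convergence is logarithmically slow, and much work has gone into speeding it up. Two questions drive this work: \emph{(a) how fast can a first-order method maximize the margin, and (b) is adversarial training inherently slower than clean training?}

On question (a), normalizing the gradient improves the rate to roughly $T^{-1/2}$ \cite{nacson} and then to $T^{-1}$ \cite{jt21}. Momentum gives $\Oh(\log n/T^2)$ \cite{jst,whga}. Wang, Hu, Gentile, Muthukumar and Abernethy \cite{source} derived such rates for mirror descent and steepest descent from a regularized bilinear game. They addressed question (b) by adding one perturbation player per example. For attacks in an $\ell_s$-ball they obtained the rate $T^{-2}$ when $1<s\le2$ and $T^{-1}$ when $2<s<\infty$, with constants that depend on the dimension unless $s=2$. These upper bounds do not tell us whether $T^{-2}$ can be improved, or whether the slowdown for flatter perturbation sets is real.

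\subsection{Main results and techniques}

We answer both questions in the training protocol of \cite{source}. The optimizer proposes a classifier, the adversary attacks every example, and the optimizer receives the average exponential loss and its gradient. It receives nothing else. Below, $\gamma$ is the maximal (robust) margin.

\begin{itemize}
\item On clean data, a deterministic method has margin maximization rate $\Ot(\log^2 n/(\gamma T^3))$, and every deterministic method has rate $\Omega(1/(\gamma T^3))$.
\item The same upper bound holds for AT with any known symmetric perturbation set. This covers $\ell_s$-attacks for all $s\in[1,\infty]$, with no dependence on $s$ or on the dimension.
\item For unknown, example-dependent perturbation sets with curvature of order $s$, the optimal exponent is $\min\{3,(s+2)/(s-2)\}$. Robustness starts to slow down training at $s=4$. Without curvature the optimal exponent is $1$.
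\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Setting} & \textbf{Rate in \cite{source}} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
Clean data & $T^{-2}$ & $T^{-3}$ (Thm.~\ref{thm:clean}) & $T^{-3}$ (Thm.~\ref{thm:clean})\\
Known $\ell_s$-ball, $1<s\le2$ & $T^{-2}$ & $T^{-3}$ (Thm.~\ref{thm:known}) & \\
Known $\ell_s$-ball, $2<s<\infty$ & $T^{-1}$ & $T^{-3}$ (Thm.~\ref{thm:known}) & \\
Known $\ell_1$- or $\ell_\infty$-ball & & $T^{-3}$ (Thm.~\ref{thm:known}) & \\
Unknown sets, order $2\le s\le4$ & & $T^{-3}$ (Thm.~\ref{thm:unknown}) & $T^{-3}$ (Thm.~\ref{thm:clean})\\
Unknown sets, order $s>4$ & & $T^{-\frac{s+2}{s-2}}$ (Thm.~\ref{thm:unknown}) & $T^{-\frac{s+2}{s-2}}$ (Thm.~\ref{thm:lower})\\
Unknown sets, no curvature & & $T^{-1}$ (Thm.~\ref{thm:unknown}) & $T^{-1}$ (Thm.~\ref{thm:lower})\\
\bottomrule
\end{tabular}
\caption{Dependence of the margin maximization rate on $T$, with logarithmic factors omitted.}
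\end{table}

Consider clean data, and let $L$ be the loss. The Hessian of $\log L$ has trace at most one, so it has few large eigenvalues. For a quadratic objective, one can learn these once and then beat Nesterov's rate \cite{liu}. Here the Hessian moves, and no single matrix of small trace dominates it everywhere. For example, take the $n$ points $(u_0+u_j\pm u_j')/\sqrt3$ built from orthonormal vectors. Far along $-u_j$ the Hessian tends to $u_j'u_j'^{\top}/3$, so any common upper bound has trace at least $n/6$. Nor can the optimizer recompute the Hessian by reweighting stored information about the examples, because it never observes an individual example.

We get around this in three steps. First, the Hessian has a factor $J$ whose squared Frobenius movement is bounded by the Bregman divergence of $\log L$. Second, we start each accelerated step from an average of iterates at dyadic distances in the past. The usual energy argument then bounds the divergences over \emph{all} dyadic time intervals at once. Consequently, over $N$ steps the regularized Hessian stays within a constant factor of a sequence whose changes have total rank $\Ot(N)$. Third, we give a rank-one update that tracks such a sequence at polylogarithmic cost per unit of rank. In AT the attack adds a nonsmooth term to every gradient difference, and a projection step removes its effect.

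\subsection{Additional related work}

The closest results concern a stronger oracle, which returns $Aw$ and $A^\top p$ for the data matrix $A$ and any vectors $w,p$. In that model Karmarkar, O'Carroll and Sidford \cite{kos1,kos2,kos3} maximize the clean margin to accuracy $\varepsilon$ with $\Ot(\varepsilon^{-2/3})$ queries, and matching lower bounds are proved in \cite{ks,wufang}. For $\varepsilon=\gamma/2$ our clean bound is also $\Ot(\gamma^{-2/3})$. Their algorithms read per-example margins, choose their own example weights, and use the bilinearity of the game. A first-order optimizer can do neither of the first two, and an unknown attack destroys bilinearity. We borrow two ideas from \cite{kos1,kos2}: a step should either make progress or improve a model, and coupling iterates at dyadic scales controls their movement.

Liu et al.\ \cite{liu} exploit a bounded Hessian trace, with optimal results for quadratics and weaker exponents for general convex functions. The quasi-Newton methods of \cite{jm,mp} learn the Hessian online, with guarantees that depend on the dimension. Our outer loop builds on accelerated proximal and ball methods \cite{ms,ball} and on the momentum damping of \cite{chjjs}. The matrix update is a space dilation \cite{shor}, analyzed by a spectral potential in the spirit of \cite{bn}. Treating a H\"older gradient as a Lipschitz gradient with an error follows \cite{dgn}.

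Our lower bounds use the resisting oracle of \cite{ny}, with a version of Nesterov's chain \cite{nesterov} and local smoothing as in \cite{gn}. The number $(s+2)/(s-2)$ is the classical exponent for one strongly convex function with a $\frac1{s-1}$-H\"older gradient \cite{nn}. AT on one example is an optimization problem with a linear minimization oracle, and optimal rates for such problems on uniformly convex sets are studied in \cite{lmo}. What is new here is that $n$ examples, seen only through their average loss, cost just an additional $T^{-3}$ term. Finally, exponential margin rates are possible under conditions on the data, with data-dependent constants \cite{prgd}, and constant-step $\ell_\infty$-AT is analyzed in \cite{fp}.

\section{Preliminaries}

\noindent\textbf{Notation}\ \ We write $\|\cdot\|$ for the Euclidean norm, $\B$ for its unit ball, and $\|u\|_P^2=u^\top Pu$. Matrix norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. We set $\Lambda=1+\log n$. The notation $\Oh$ hides universal constants. The notation $\Ot$ also hides a fixed power of the logarithms of the parameters in the bound. Neither hides any dependence on the dimension $d$.

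\medskip
\noindent\textbf{Basic setting}\ \ Example $i\in[n]$ has features $x^{(i)}\in\R^d$, a label $y^{(i)}\in\{\pm1\}$, and a compact convex perturbation set $U_i\ni0$. Clean training is the case $U_i=\{0\}$. Put
\[
Z_i=y^{(i)}(x^{(i)}+U_i),\qquad M_i(w)=\min_{\zeta\in Z_i}\ip{\zeta}{w},\qquad M(w)=\min_{i}M_i(w).
\]
The attack on $w$ selects a minimizer $\zeta_i(w)$ in the definition of $M_i(w)$, with a fixed rule for ties.

\begin{definition}[First-order method]
A query at $w\in\R^d$ returns
\[
L(w)=\frac1n\sum_{i=1}^n e^{-M_i(w)}\qquad\text{and}\qquad \nabla L(w)=-\frac1n\sum_{i=1}^n e^{-M_i(w)}\zeta_i(w).
\]
A first-order method knows $n$ and $d$, and chooses its queries and its output as deterministic functions of the earlier answers.
\end{definition}

\begin{definition}[Margin]
The normalized robust margin of $w\neq0$ is $\widetilde\gamma(w)=M(w)/\|w\|$. Its maximum is $\gamma$, and the margin error of $w$ is $\gamma-\widetilde\gamma(w)$.
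\end{definition}

\begin{ass}\label{ass}
We have $\gamma>0$, and $Z_i\subseteq\B$ for all $i$.
\end{ass}

Let $w^*$ be the unit vector of maximal margin. By the minimax theorem, $\gamma w^*$ is the point of $\conv\bigcup_iZ_i$ closest to the origin. Hence $M(w)\le\gamma\ip{w^*}{w}$ for all $w$. A margin error of $\varepsilon$ therefore implies $\|w/\|w\|-w^*\|\le\sqrt{2\varepsilon/\gamma}$, so we only state margin errors.

\section{A Continuation Framework for Maximizing the Margin}

For $\rho\in(0,1]$ define
\[
\Phi_\rho(x)=\log\bigl(nL(x/8)\bigr)+\frac\rho2\|x\|^2 .
\]
Up to scaling, this is the objective of the classifier in the game of \cite{source} when the other players respond optimally and the example weights carry an entropy regularizer. The factor $8$ only simplifies constants. One query gives the value of $\Phi_\rho$ and a subgradient.

\medskip
\noindent\textbf{Protocol 1.} Start from $x=0$. For $\rho=\frac12,\frac14,\frac18,\dots$, run the following stage. Set $x_0=2x$, and then replace $x$ by any point with $\Phi_\rho(x)\le\min\Phi_\rho+\Lambda$. At any time, the output is the result of the last completed stage.

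\begin{theorem}\label{thm:frame}
Suppose $0<\gamma\le1$. In every stage of Protocol 1, $\Phi_\rho(x_0)\le\min\Phi_\rho+5\Lambda$. If $\rho\le\gamma^2/(2^{14}\Lambda)$, then the starting point $x_0$ and the result $x$ of the stage satisfy
\[
\|x_0\|-5\sqrt{\Lambda/\rho}\ge\frac{\gamma}{16\rho}\qquad\text{and}\qquad\gamma-\widetilde\gamma(x)\le\frac{256\Lambda\rho}{\gamma}.
\]
\end{theorem}

So each stage only has to halve an optimality gap three times.

\subsection{Proof of Theorem \ref{thm:frame}}

Let
\[
E_\rho(x)=\frac{\gamma\|x\|-M(x)}{8}+\frac\rho2\Bigl(\|x\|-\frac{\gamma}{8\rho}\Bigr)^2=-\frac{M(x)}8+\frac\rho2\|x\|^2+\frac{\gamma^2}{128\rho}.
\]
Both terms in the first expression are nonnegative, $\min E_\rho=0$, and $E_{\rho/2}(2x)=2E_\rho(x)$. The function $\Phi_\rho+\gamma^2/(128\rho)$ lies between $E_\rho$ and $E_\rho+\log n$. Thus $\Phi_\rho-\min\Phi_\rho$ and $E_\rho$ differ by at most $\log n$. Since $E_1(0)\le2\Lambda$, induction shows that each stage starts with $E_\rho(x_0)\le4\Lambda$ and ends with $E_\rho(x)\le2\Lambda$. This proves the first claim.

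The second term of $E_\rho$ shows that $\|x_0\|$ and $\|x\|$ are at least $\gamma/(8\rho)-3\sqrt{\Lambda/\rho}$. The condition on $\rho$ gives $\sqrt{\Lambda/\rho}\le\gamma/(128\rho)$. This proves the bound on $\|x_0\|$, and also $\|x\|\ge\gamma/(16\rho)$. The first term gives $\gamma\|x\|-M(x)\le16\Lambda$, and we divide by $\|x\|$. \qed

\section{Margin Maximization with a Quasi-Newton Method}

\subsection{Halving the optimality gap}\label{sec:halve}

We describe the method for a general composite problem. Let $f_1,\dots,f_n$ be convex functions on $\R^d$, with subgradient selections $g_i$ that satisfy $\|g_i(x)\|\le1/8$. Put
\[
f=\log\sum_{i}e^{f_i},\qquad p_i=e^{f_i-f},\qquad g=\sum_ip_ig_i .
\]
A query returns $f(x)$ and $g(x)$. Write $D(y,x)=f(y)-f(x)-\ip{g(x)}{y-x}$, and define $D_i$ from $f_i$ and $g_i$ in the same way. We minimize $\Phi=f+\psi$ over a known closed convex set $X$. Here $\psi:\R^d\to\R$ is known and $\rho$-strongly convex, with $\rho\in(0,1]$. Let $\psi_X$ be $\psi$ plus the indicator function of $X$.

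The method has one integer parameter $m\ge7$. Let $c_1=10^{-5}$, $c_2=10^{-6}$, $\eta=c_1^3$, and
\begin{equation}\label{eq:par}
N=2^m,\qquad \alpha=\frac{8(m+3)}{N},\qquad\lambda=\frac{\rho}{\alpha^2},\qquad\beta=\frac{c_2}{\sqrt{\lambda N}},\qquad\xi=\frac{c_0}{m}\sqrt{\frac\lambda N},
\end{equation}
where $c_0\in(0,1)$ is a universal constant fixed in Lemma~\ref{lem:refine}. The three procedures below share a positive definite matrix $B$ and the current points $\bar x$ and $\tilde x$.

\medskip
\noindent\textbf{Algorithm 1: \textsc{Halve}$(x_0)$.} Set $z_0=x_0$ and $B=\lambda I$. For $t=1,\dots,N$:
\begin{enumerate}[itemsep=1pt]
\item Let $I_t=\{t-2^j: j\ge0,\ 2^j\text{ divides }t\}$ and $W=|I_t|$. Set
\[
\bar x=\frac1W\sum_{t'\in I_t}x_{t'},\qquad \tilde x=\frac{W\bar x+\alpha z_{t-1}}{W+\alpha}.
\]
\item Let $\nu$ be the least number of the form $\lambda(1+c_2)^j$, $j=0,1,\dots$, with $\nu\ge1/\beta$. Set
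\[
y=\argmin_{x\in X}\ \ip{g(\tilde x)}{x}+\psi(x)+\tfrac\nu2\|x-\tilde x\|^2,\qquad \chi=-g(\tilde x)-\nu(y-\tilde x).
\]
\item While $\nu>\lambda$ and $D(\bar x,y)+\nu\|y-\tilde x\|^2\le\nu$, set $\nu\leftarrow\nu/(1+c_2)$ and $(y,\chi)\leftarrow\textsc{Refine}(y,\chi,\nu)$.
\item With $\tau=\lambda/(2\nu)$ and $\pi=g(y)+\chi$, set $x_t=\bar x+\tau(y-\bar x)$. Let $z_t$ be the Euclidean projection of $z_{t-1}-\frac{\tau}{\alpha\lambda}\pi$ onto $X$.
\end{enumerate}
Write $\bar x_t,\tilde x_t,y_t,\nu_t,\tau_t$ for the final values in round $t$. Return the $y_t$ with the least value of $\Phi$.

\medskip
\noindent\textbf{Algorithm 2: \textsc{Refine}$(y,\chi,\nu)$.} Set $P=B+\nu I$ and $b=g(y)+\nu(y-\tilde x)$. While $\|b+\chi\|>\beta\nu/2$:
\begin{enumerate}[itemsep=1pt]
\item Let $y^+=\argmin_{x\in X}\ip{b}{x}+\psi(x)+\frac1{2\eta}\|x-y\|_P^2$ and $h=y^+-y$. Set $\chi\leftarrow-b-Ph/\eta$. If $h=0$, leave the loop.
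\item Call \textsc{Test}$(h)$.
\item Let $\hat k$ minimize $\|k\|_{P^{-1}}$ subject to $\|g(y^+)-g(y)+\nu h-k\|\le2\xi$ and $\ip kh\ge c_1\|h\|_P^2$.
\item Call \textsc{Test}$(P^{-1}\hat k)$. Set $y\leftarrow y^+$ and $b\leftarrow b+\hat k$.
\end{enumerate}
Return $(y,\chi)$. Whenever a test fails, abandon the current \emph{attempt} and restart \textsc{Refine} from its original input, with the new $B$.

\medskip
\noindent\textbf{Algorithm 3: \textsc{Test}$(u)$.} Rescale $u$ to unit length, and let $v=g(\bar x+u)-g(\bar x)+\lambda u$.
\begin{enumerate}[itemsep=1pt]
\item If $\ip vu\le\frac1{300}u^\top Bu$, set $B^{-1}\leftarrow B^{-1}+(e^{1/m}-1)\,uu^\top/(u^\top Bu)$ and \emph{fail}.
\item If $\ip vu\ge300\,u^\top Bu$, set $B\leftarrow B+(e^{1/m}-1)\,vv^\top/(v^\top B^{-1}v)$ and \emph{fail}.
\item Otherwise \emph{pass}.
\end{enumerate}

Each round of \textsc{Halve} approximates a proximal step from $\tilde x$. It lowers the regularization $\nu$ until $\nu=\lambda$ or the step becomes large. \textsc{Refine} solves the proximal problem with the preconditioner $B+\nu I$, and \textsc{Test} corrects $B$ when it is found to be inaccurate.

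\begin{theorem}\label{thm:halve}
Let $x_0\in X$ satisfy $\Phi(x_0)-\min_X\Phi\le\Delta$, where $\Delta\ge1$. Suppose that $\alpha^3\Delta\le\rho$ and that
\begin{equation}\label{eq:coco}
\|g_i(x)-g_i(y)\|^2\le\max\Bigl\{\xi^2,\ \frac\lambda4D_i(y,x)\Bigr\}\qquad\text{for all }i\in[n]\text{ and }x,y\in X+\B .
\end{equation}
Then \textsc{Halve} makes $\Oh(Nm^6)$ queries and returns $y\in X$ with $\Phi(y)-\min_X\Phi\le\Delta/2$.
\end{theorem}

The condition $\alpha^3\Delta\le\rho$ asks for $N$ of order $(\Delta/\rho)^{1/3}$, up to a logarithm. Nesterov's method has the guarantee $\rho^{-1/2}$. The proof is in Sections~\ref{sec:curv}--\ref{sec:count}.

\subsection{The optimal rate on clean data}

For clean data the $f_i$ are linear, so \eqref{eq:coco} holds automatically.

\begin{theorem}\label{thm:clean}
Consider clean data satisfying Assumption~\ref{ass}.
\begin{enumerate}[label=(\alph*)]
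\item There is a first-order method such that, for every $\varepsilon\in(0,\gamma]$, all its outputs after $\Ot\bigl((\Lambda^2/(\gamma\varepsilon))^{1/3}\bigr)$ queries have margin error at most $\varepsilon$. The method does not know $\gamma$ or $\varepsilon$.
\item Let $T\ge2$ and $(T+1)^{-3/2}\le\gamma_0\le1/4$. For every first-order method that makes $T$ queries, there is a dataset with $n=2T+2$, $d=2T+3$ and $\frac78\gamma_0\le\gamma\le\gamma_0$ on which its margin error is at least $1/(8\gamma_0(T+1)^3)$.
\end{enumerate}
\end{theorem}

\section{Margin Maximization in Adversarial Training}

\subsection{Known perturbation sets}

Suppose that $U_i=U=-U$ for a set $U$ known to the learner, with support function $\sigma(w)=\max_{\delta\in U}\ip\delta w$. As in \cite{source}, the signed perturbation is the same for all examples. It is a minimizer $\delta(w)$ of $\ip\delta w$ over $U$, which the learner computes. If $L_0$ is the clean loss, then
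\begin{equation}\label{eq:known}
\log L=\log L_0+\sigma,\qquad \frac{\nabla L(w)}{L(w)}=\frac{\nabla L_0(w)}{L_0(w)}-\delta(w).
\end{equation}

\begin{theorem}\label{thm:known}
In this setting, suppose that $\|x^{(i)}\|\le1$ for all $i$ and that the robust margin $\gamma$ is positive. Then the guarantee of Theorem~\ref{thm:clean}(a) holds for the robust margin error, with constants independent of $U$.
\end{theorem}

\subsection{Unknown perturbation sets}

A generic optimizer is not told how the attack works, and the admissible perturbations may differ between examples. The rate then depends on the shape of the sets.

\begin{definition}[Curvature]
Let $s\ge2$ and $\kappa\in(0,1]$. The perturbation sets are $(\kappa,s)$-curved if
\[
\ip{w}{\zeta-\zeta_i(w)}\ge\kappa\|w\|\,\|\zeta-\zeta_i(w)\|^s\qquad\text{for all }i\in[n],\ w\in\R^d,\ \zeta\in Z_i .
\]
\end{definition}

This is the usual supporting-hyperplane form of uniform convexity of order $s$. Clean data satisfy it for all $\kappa$ and $s$. By Clarkson's inequality, an $\ell_s$-ball with $s\ge2$ satisfies it with a constant $\kappa$ that depends on $s$, the radius and $d$.

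\begin{theorem}\label{thm:unknown}
Suppose Assumption~\ref{ass} holds and the perturbation sets are $(\kappa,s)$-curved. There is a first-order method, which knows only $\kappa$ and $s$ about the sets, such that for every $\varepsilon\in(0,\gamma]$ all its outputs after
\[
\Ot\left(\frac{\Lambda}{\gamma^2}+\Bigl(\frac{\Lambda^2}{\gamma\varepsilon}\Bigr)^{1/3}+(\kappa\gamma)^{-\frac2{s+2}}\Bigl(\frac{\Lambda}{\gamma\varepsilon}\Bigr)^{\frac{s-2}{s+2}}\right)
\]
queries have margin error at most $\varepsilon$. Without the curvature assumption, $\Ot(\Lambda/(\gamma\varepsilon))$ queries suffice.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $s>2$, $T\ge2$ and $256\kappa(T+1)^2\ge2^{s-2}$. For every first-order method that makes $T$ queries, there is a $(\kappa,s)$-curved instance satisfying Assumption~\ref{ass}, with $n=1$, $d=2T+3$ and $\gamma\ge3/8$, on which its margin error is at least
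\[
\tfrac1{32}\,(256\kappa)^{-\frac2{s-2}}\,(T+1)^{-\frac{s+2}{s-2}} .
\]
If curvature is not required, the same holds for every $T\ge2$ with margin error at least $1/(128(T+1))$.
\end{theorem}

Theorems~\ref{thm:unknown} and~\ref{thm:lower}, together with Theorem~\ref{thm:clean}(b) for $\gamma_0=1/4$, answer question (b).

\begin{corollary}
Fix $\kappa\in(0,1]$ and $s\ge2$. Consider $(\kappa,s)$-curved instances in any dimension that satisfy Assumption~\ref{ass}, with $\gamma\ge1/8$ and $n\le T^2$. As $T\to\infty$, the minimax margin error of first-order methods with $T$ queries is, up to powers of $\log T$,
\[
T^{-3}\quad\text{if }s\le4,\qquad\qquad T^{-(s+2)/(s-2)}\quad\text{if }s>4 .
\]
\end{corollary}

\section{Proofs of the upper and lower bounds}

In Sections~\ref{sec:curv}--\ref{sec:count} we assume the hypotheses of Theorem~\ref{thm:halve}. Together with \eqref{eq:par}, they give
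\begin{equation}\label{eq:range}
\alpha\le1,\qquad \frac{80}N\le\alpha\le\alpha\Delta\le\lambda\le N^2,\qquad c_2N^{-3/2}\le\beta\le c_2,\qquad\xi\le\frac\lambda4 .
\end{equation}

\subsection{How the curvature moves}\label{sec:curv}

Let $J(x)\in\R^{n\times d}$ have rows $\sqrt{p_i(x)}\,(g_i(x)-g(x))^\top$, and put $G_\nu(x)=J(x)^\top J(x)+\nu I$. If the $f_i$ are linear, $J^\top J$ is the Hessian of $f$. These matrices appear only in the analysis.

\begin{lemma}\label{lem:curv}
Let $x,y\in X+\B$, $h=y-x$ and $\nu\ge\lambda$.
\begin{enumerate}[label=(\alph*)]
\item We have $\|J(x)\|_F\le1/8$. If $\lambda\le1$, then $\|J(x)-J(y)\|_F^2\le D(y,x)+2\xi^2$.
\item If $\|h\|\le1$, then $G_\nu(y)\preceq4G_\nu(x)$.
\item If $\|h\|\le1$, there is a vector $k$ such that
\[
\|g(y)-g(x)+\nu h-k\|\le2\xi,\qquad\ip kh\ge\tfrac12\|h\|^2_{G_\nu(x)},\qquad\|k\|_{G_\nu(x)^{-1}}\le\tfrac52\|h\|_{G_\nu(x)} .
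\]
If $\|h\|=1$, one can take $k=g(y)-g(x)+\nu h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $q(x)$ be the unit vector with entries $\sqrt{p_i(x)}$, and let $Y(x)$ have rows $q_i(x)g_i(x)^\top$. Then $J=(I-qq^\top)Y$ and $\|Y\|_F\le1/8$. Since $\|qq^\top-q'q'^\top\|_{\rm op}\le2\|q-q'\|$ for unit vectors,
\[
\|J(x)-J(y)\|_F\le\tfrac38\|q(x)-q(y)\|+\Bigl(\sum_ip_i(x)\|g_i(x)-g_i(y)\|^2\Bigr)^{1/2}.
\]
The Hellinger bound gives $\|q(x)-q(y)\|^2\le\mathrm{KL}(p(x)\,\|\,p(y))$. Expanding the definitions gives
\[
D(y,x)=\mathrm{KL}(p(x)\,\|\,p(y))+\sum_ip_i(x)D_i(y,x).
\]
Now square the first display and apply \eqref{eq:coco} with $\lambda\le1$.

(b) Let $\omega=\max_i\|g_i(y)-g_i(x)\|$. Since $D_i(y,x)\le\ip{g_i(y)-g_i(x)}h$, condition \eqref{eq:coco} gives
\[
\omega\le\max\{\xi,\lambda\|h\|/4\}\le\lambda/4 .
\]
Also $\omega\le1/4$, so $\omega^2\le\lambda/16$. The number $\|J(y)u\|^2$ is the variance of $\ip{g_i(y)}u$ for $i\sim p(y)$. A variance is the minimum over centers of a mean square, and $p_i(y)\le e^{1/4}p_i(x)\le2p_i(x)$. Hence $\|J(y)u\|\le\sqrt2\,(\|J(x)u\|+\omega\|u\|)$, which implies (b).

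(c) For $\tau\in[0,1]$, let $p^\tau_i$ be the distribution proportional to $p_i(x)e^{\tau\ip{g_i(x)}h}$. Let $H$ be the average over $\tau$ of the covariance matrix of $g_i(x)$ for $i\sim p^\tau$. Differentiating in $\tau$ gives $\sum_ip_i^1g_i(x)-g(x)=Hh$. The ratios $p_i^\tau/p_i(x)$ lie in $[1/2,2]$, so
\[
\tfrac12J(x)^\top J(x)\preceq H\preceq2J(x)^\top J(x).
\]
Next, $p_i(y)$ is proportional to $p_i^1e^{D_i(y,x)}$, and $0\le D_i(y,x)\le\omega$. Differentiating along this second exponential tilt gives $\|p(y)-p^1\|_1\le\omega$. Therefore $g(y)-g(x)=Hh+e$, where
\[
e=\sum_ip_i(y)\bigl(g_i(y)-g_i(x)\bigr)+\sum_i\bigl(p_i(y)-p_i^1\bigr)g_i(x),\qquad\|e\|\le2\omega\le\max\{2\xi,\lambda\|h\|/2\}.
\]
If $\|e\|\le\lambda\|h\|/2$, take $k=(H+\nu I)h+e$. This case always applies when $\|h\|=1$. Otherwise take $k=(H+\nu I)h$. In both cases the first inequality holds, and $\ip kh\ge\frac12\|J(x)h\|^2+\frac\nu2\|h\|^2$. The last inequality follows from $0\preceq H+\nu I\preceq2G_\nu(x)$ and $G_\nu(x)\succeq\nu I$.
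\end{proof}

\subsection{The matrix update}

Put $\theta=1/m$. For positive definite matrices $B$ and $\Gamma$, let $\mu_1,\dots,\mu_d$ be the eigenvalues of $\Gamma^{-1}B$, and define
\[
\Psi(B,\Gamma)=\sum_{j=1}^d\bigl(\mu_j^\theta+\mu_j^{-\theta}-2\bigr)\ge0 .
\]

\begin{lemma}\label{lem:test}
Write $G=G_\lambda(\bar x)$.
\begin{enumerate}[label=(\alph*)]
\item If \textsc{Test}$(u)$ passes, then $\frac1{1500}\|u\|^2_{B+\nu I}\le\|u\|^2_{G_\nu(\bar x)}\le600\|u\|^2_{B+\nu I}$ for all $\nu\ge\lambda$.
\item After $K$ failed tests, $\frac{\lambda}{1+K}I\preceq B\preceq(1+K)(1+\lambda)I$.
\item If $G/3\preceq\Gamma\preceq3G$, then a failed test decreases $\Psi(B,\Gamma)$ by at least $\theta^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $u$, Lemma~\ref{lem:curv}(c) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:probe}
\tfrac12\|u\|_G^2\le\ip vu\le\tfrac52\|u\|_G^2,\qquad\|v\|^2_{G^{-1}}\le\tfrac{25}2\ip vu .
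\end{equation}
If the test passes, then $\|u\|_G^2/\|u\|_B^2\in[1/750,600]$. Part (a) follows, since $G_\nu(\bar x)\preceq G+\nu I\preceq2G_\nu(\bar x)$.

In a failure of the first kind, $u^\top Bu\ge150\,u^\top Gu$. In a failure of the second kind,
\[
v^\top B^{-1}v\ge\frac{\ip vu^2}{u^\top Bu}\ge300\ip vu\ge24\,v^\top G^{-1}v .
\]
We have $\lambda I\preceq G\preceq(1+\lambda)I$. So the first kind of update decreases $B$ and adds at most $1/\lambda$ to $\|B^{-1}\|_{\rm op}$. The second kind decreases $B^{-1}$ and adds at most $1+\lambda$ to $\|B\|_{\rm op}$. This proves (b).

For (c), the two kinds of failure imply, respectively,
\[
u^\top\Gamma u\le e^{-2}\,u^\top Bu\qquad\text{and}\qquad v^\top\Gamma^{-1}v\le e^{-2}\,v^\top B^{-1}v .
\]
Since $\Psi(B,\Gamma)=\Psi(B^{-1},\Gamma^{-1})$, the cases are symmetric, and we treat the first. Let $S=B^{1/2}\Gamma^{-1}B^{1/2}$, which has eigenvalues $\mu_j$. The unit vector $w=B^{1/2}u/\|u\|_B$ satisfies $w^\top S^{-1}w\le e^{-2}$. By Jensen's inequality, $w^\top S^\theta w\ge e^{2\theta}$ and $w^\top S^{-\theta}w\le e^{-2\theta}$. After the update, the $\mu_j$ are the eigenvalues of the matrix $S_+$ given by
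\[
S_+=S-(1-e^{-\theta})S^{1/2}ww^\top S^{1/2},\qquad S_+^{-1}=S^{-1}+(e^\theta-1)S^{-1/2}ww^\top S^{-1/2}.
\]
The function $A\mapsto\tr A^\theta$ is concave on positive definite matrices, with gradient $\theta A^{\theta-1}$. Using its tangents at $S$ and at $S^{-1}$, the change in $\Psi$ is at most
\[
-\theta(1-e^{-\theta})e^{2\theta}+\theta(e^\theta-1)e^{-2\theta}=-\theta(e^\theta-1)(e^\theta-e^{-2\theta})\le-\theta^3.\qedhere
\]
\end{proof}

\subsection{The inner loop}

Call a pair $(y,\chi)$ \emph{accurate at level $\nu$} if
\[
\chi\in\partial\psi_X(y)\qquad\text{and}\qquad\|g(y)+\chi+\nu(y-\tilde x)\|\le\beta\nu .
\]
The pair in Step 2 of \textsc{Halve} is accurate, because $\|g(y)-g(\tilde x)\|\le1/4\le\beta\nu$.

\begin{lemma}\label{lem:refine}
There is a universal choice of $c_0$ such that the following holds as long as fewer than $N^{10}$ tests have failed. Each attempt of \textsc{Refine} is well defined and makes $\Oh(m)$ queries. It either ends in a failed test or returns a pair that is accurate at level $\nu$.
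\end{lemma}

\begin{proof}
By induction over the calls, the input $(y^0,\chi^0)$ is accurate at level $(1+c_2)\nu$. The loop condition in \textsc{Halve} gives $\|y^0-\tilde x\|\le1$ and $D(\bar x,y^0)\le2\nu$. Write $r=b+\chi$. Initially $\|r\|\le(2\beta+c_2)\nu\le c_1\nu/2$, so $\|r\|_{P^{-1}}\le c_1\sqrt\nu/2$.

We have $\|J(y^0)-J(\bar x)\|_F^2\le3\nu$. This follows from the second part of Lemma~\ref{lem:curv}(a) if $\lambda\le1$, and from its first part if $\lambda>1$. Hence $G_\nu(y^0)$ and $\bar G:=G_\nu(\bar x)$ are within a factor $7$ of each other. By Lemma~\ref{lem:curv}(b),
\begin{equation}\label{eq:28}
\bar G/28\preceq G_\nu(y)\preceq28\,\bar G\qquad\text{for all }y\in X\text{ with }\|y-y^0\|\le1 .
\end{equation}

We show by induction that each iteration whose tests pass multiplies $\|r\|_{P^{-1}}^2$ by at most $1-c_1^4$. The new vector $\chi^+=-b-Ph/\eta$ belongs to $\partial\psi_X(y^+)$. Monotonicity gives $\ip{\chi^+-\chi}h\ge0$, and therefore
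\begin{equation}\label{eq:step}
\|h\|_P\le\eta\|r\|_{P^{-1}} .
\end{equation}
By the induction hypothesis and $P\succeq\nu I$, the steps so far, including this one, have total length at most $\eta\cdot\frac{c_1}2\cdot\frac2{c_1^4}=1$. So \eqref{eq:28} applies at $y$, and Lemma~\ref{lem:curv}(c) applies to the step from $y$ to $y^+$. The vector $k$ from that lemma satisfies
\[
\ip kh\ge\tfrac1{56}\|h\|_{\bar G}^2,\qquad\|k\|_{\bar G^{-1}}\le70\|h\|_{\bar G}.
\]
If $h=0$, the new residual is zero. Otherwise, once \textsc{Test}$(h)$ has passed, Lemma~\ref{lem:test}(a) gives $\ip kh\ge\|h\|_P^2/84000\ge c_1\|h\|_P^2$. So $k$ is feasible in Step 3, and $\hat k$ exists and is nonzero. Put $u=P^{-1}\hat k$. The optimality of $\hat k$ gives $\ip u{k-\hat k}\ge0$. If \textsc{Test}$(u)$ also passes, then
\[
\|u\|_P^2=\ip u{\hat k}\le\ip uk\le70\|u\|_{\bar G}\|h\|_{\bar G}\le42000\,\|u\|_P\|h\|_P .
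\]
Thus $\|\hat k\|_{P^{-1}}=\|u\|_P\le\|h\|_P/c_1$. The new residual is $r^+=\hat k-Ph/\eta$. By \eqref{eq:step} and $\eta=c_1^3$,
\[
\|r^+\|^2_{P^{-1}}\le\Bigl(\frac1{\eta^2}-\frac{2c_1}\eta+\frac1{c_1^2}\Bigr)\|h\|_P^2\le(1-c_1^4)\|r\|^2_{P^{-1}} .
\]
This completes the induction.

Lemma~\ref{lem:test}(b) and \eqref{eq:range} give $\|P\|_{\rm op}\le N^{12}\nu$ and $\beta\ge c_2N^{-3/2}$. So an attempt ends within $C_1m$ iterations, for a universal $C_1\ge1$ that does not depend on $c_0$. Each iteration changes $b-g(y)-\nu(y-\tilde x)$ by at most $2\xi$ in norm. Choose $c_0=c_2/(4C_1)$. Then the total change is at most $2\xi C_1m=\beta\lambda/2\le\beta\nu/2$. With the stopping rule, this shows that a returned pair is accurate.
\end{proof}

\subsection{An energy inequality at all dyadic scales}

Let $x^*$ minimize $\Phi$ on $X$. For the analysis we also allow \emph{null rounds}, in which $\tau_t=0$, $x_t=\bar x_t$ and $z_t=z_{t-1}$. Terms multiplied by $\tau_t$ are then omitted. Define
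\[
V=\sum_{t=1}^N\sum_{t'\in I_t}\bigl[D(x_{t'},\bar x_t)+D(\bar x_t,x_t)\bigr].
\]
The pairs $(t',t)$ with $t'\in I_t$ are the endpoints of the $2N-1$ dyadic subintervals of $[0,N]$.

\begin{lemma}\label{lem:energy}
Suppose that every round is null or ends with an accurate pair. Then
\[
\alpha\sum_{t}\tau_t\bigl(\Phi(y_t)-\Phi(x^*)\bigr)+\frac V2+\sum_t\frac{\tau_t}2\Bigl(D(\bar x_t,y_t)+\nu_t\|y_t-\tilde x_t\|^2\Bigr)\le\frac{\alpha N\Delta}8 .
\]
\end{lemma}

\begin{proof}
Consider a round that is not null. Apply the subgradient inequality for $\pi\in\partial(f+\psi_X)(y)$ at $x^*$ and at $\bar x$:
\begin{equation}\label{eq:sub}
\alpha\bigl(\Phi(y)-\Phi(x^*)\bigr)+W\bigl(\Phi(y)-\Phi(\bar x)+D(\bar x,y)\bigr)\le\alpha\ip\pi{z_{t-1}-x^*}+(W+\alpha)\ip\pi{y-\tilde x}.
\end{equation}
Squaring the accuracy condition gives
\[
\ip\pi{y-\tilde x}\le-\frac{\|\pi\|^2}{2\nu}-\frac\nu2\|y-\tilde x\|^2+\frac{\beta^2\nu}2 .
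\]
Put $R_t=\frac\rho2\|z_t-x^*\|^2$. The projection is nonexpansive and $\rho=\alpha^2\lambda$, so
\[
\tau\alpha\ip\pi{z_{t-1}-x^*}\le R_{t-1}-R_t+\frac{\tau^2\|\pi\|^2}{2\lambda}=R_{t-1}-R_t+\frac{\tau\|\pi\|^2}{4\nu}.
\]
For a convex combination $x=\sum_ja_jx^j$ we have $\sum_ja_j\Phi(x^j)-\Phi(x)\ge\sum_ja_jD(x^j,x)$. We use this for $x_t$, where $\tau\le1/2$, and for $\bar x$:
\[
\tau\bigl(\Phi(y)-\Phi(\bar x)\bigr)\ge\Phi(x_t)-\Phi(\bar x)+\tfrac12D(\bar x,x_t),\qquad
-W\Phi(\bar x)\ge\sum_{t'\in I_t}\bigl[D(x_{t'},\bar x)-\Phi(x_{t'})\bigr].
\]
Multiply \eqref{eq:sub} by $\tau$ and insert these bounds. The coefficient of $\|\pi\|^2$ on the right is negative, so we drop that term and obtain
\begin{multline*}
\alpha\tau\bigl(\Phi(y)-\Phi(x^*)\bigr)+\sum_{t'\in I_t}\Bigl[\Phi(x_t)-\Phi(x_{t'})+D(x_{t'},\bar x)+\tfrac12D(\bar x,x_t)\Bigr]\\
+\frac\tau2\Bigl(D(\bar x,y)+\nu\|y-\tilde x\|^2\Bigr)\le R_{t-1}-R_t+\frac{(W+\alpha)\beta^2\lambda}4 .
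\end{multline*}
This inequality also holds in a null round, by the bound on $-W\Phi(\bar x)$.

Sum over $t$. At each of the $m+1$ dyadic scales, the differences $\Phi(x_t)-\Phi(x_{t'})$ telescope to $\Phi(x_N)-\Phi(x_0)\ge-\Delta$. Strong convexity gives $R_0\le\Delta$. The last terms add up to at most $N\beta^2\lambda\le1\le\Delta$. The total is $(m+3)\Delta=\alpha N\Delta/8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:halve}}\label{sec:count}

If the number of failed tests ever reaches $N^{10}$, stop the run at that moment, and replace the current round and all later rounds by null rounds. This leaves the current point $\bar x_t$ unchanged. We will show that it never happens. In either case Lemmas~\ref{lem:refine} and~\ref{lem:energy} apply, and they give
\[
V\le\alpha N\Delta/4\le\lambda N/4 .
\]

\noindent\textbf{A comparator with changes of small rank.}\ \ We construct matrices $\Gamma_0=\lambda I,\Gamma_1,\dots,\Gamma_N\succeq\lambda I$ with
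\begin{equation}\label{eq:comp}
\tfrac13G_\lambda(\bar x_t)\preceq\Gamma_t\preceq3G_\lambda(\bar x_t)\quad(t\ge1),\qquad\sum_{t=1}^N\rank(\Gamma_t-\Gamma_{t-1})\le4(m+2)^2N .
\end{equation}
If $\lambda>1$, take $\Gamma_t=\lambda I$. Suppose $\lambda\le1$. Call the following matrices \emph{pieces}:
\[
J(x_0),\qquad J(x_t)-J(x_{t'})\quad(t\in[N],\ t'\in I_t),\qquad J(\bar x_t)-J(x_{t-1})\quad(t\in[N]).
\]
Split each piece of the second kind at $J(\bar x_t)$, and note that $t-1\in I_t$. By Lemma~\ref{lem:curv}(a), the squared Frobenius norms of all pieces add up to at most
\[
1+3V+18N\xi^2\le\lambda N .
\]
Here we used $\lambda N\ge80$ and $18N\xi^2\le\lambda$. Truncate each piece by discarding its singular values below $\sqrt\lambda/(m+2)$. The truncated pieces have total rank at most $(m+2)^2N$.

The binary expansion of $t-1$ splits $[0,t-1]$ into at most $m$ dyadic intervals. This writes $J(\bar x_t)$ as a sum of at most $m+2$ pieces. Let $\widetilde J_t$ be the sum of the corresponding truncated pieces, let $\widetilde J_0=0$, and set $\Gamma_t=\widetilde J_t^\top\widetilde J_t+\lambda I$. Then $\|\widetilde J_t-J(\bar x_t)\|_{\rm op}\le\sqrt\lambda$, which gives the first part of \eqref{eq:comp}. Each piece is used for a consecutive range of $t$, so it enters the sum at most once and leaves it at most once. Since $\rank(\Gamma_t-\Gamma_{t-1})\le2\rank(\widetilde J_t-\widetilde J_{t-1})$, the second part follows.

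\medskip
\noindent\textbf{The number of failed tests.}\ \ During round $t$ we follow the potential $\Psi(B,\Gamma_t)$. Initially $\Psi(\lambda I,\Gamma_0)=0$. By Lemma~\ref{lem:test}(b), \eqref{eq:range} and \eqref{eq:comp}, all the eigenvalues $\mu_j$ stay in $[N^{-12},N^{12}]$. Thus $\mu_j^{\pm\theta}\le2^{12}$.

Suppose that $\Gamma$ changes by a matrix of rank $r$. By Weyl's inequalities for $B^{-1/2}\Gamma B^{-1/2}$, the old and new eigenvalues interlace with a shift of at most $r$ positions. So each of $\sum_j\mu_j^\theta$ and $\sum_j\mu_j^{-\theta}$ grows by at most $2^{12}r$. On the other hand, each failed test decreases $\Psi$ by at least $m^{-3}$, and $\Psi\ge0$. Hence the number of failed tests is at most
\[
2^{15}m^3(m+2)^2N<N^{10}.
\]
The run is therefore never stopped, and there are no null rounds.

Since $\beta\lambda\ge c_2/N$, each round calls \textsc{Refine} $\Oh(m)$ times. There are thus $\Oh(Nm^5)$ attempts in all, and $\Oh(Nm^6)$ queries.

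\medskip
\noindent\textbf{The final gap.}\ \ A round with $\nu_t>\lambda$ has left the loop of Step 3 through its second condition. It contributes more than $\tau_t\nu_t/2=\lambda/4\ge\alpha\Delta/4$ to the last sum in Lemma~\ref{lem:energy}. So there are at most $N/2$ such rounds. All other rounds have $\tau_t=1/2$. The first sum in Lemma~\ref{lem:energy} now gives
\[
\frac{\alpha N}4\min_t\bigl(\Phi(y_t)-\Phi(x^*)\bigr)\le\frac{\alpha N\Delta}8,
\]
which is the claim. \qed

\subsection{Proofs of Theorems \ref{thm:clean}(a), \ref{thm:known} and \ref{thm:unknown}}

We run Protocol 1 with three successive calls to \textsc{Halve} in each stage. We choose $X$ to contain $x_0$ and the minimizer of $\Phi_\rho$. We choose $m$ so that \eqref{eq:coco} holds and
\begin{equation}\label{eq:m}
8\Lambda\alpha^3\le\rho .
\end{equation}
Theorem~\ref{thm:halve}, applied with $\Delta=8\Lambda,4\Lambda,2\Lambda$, then shows that the stage succeeds. Condition \eqref{eq:m} holds for all $N$ above a threshold $\Ot((\Lambda/\rho)^{1/3})$. By Theorem~\ref{thm:frame}, every stage with $\rho\le\gamma\varepsilon/(2^{14}\Lambda)$ has margin error at most $\varepsilon$. The first such stage comes after logarithmically many stages, so it remains to bound $N$ in each of them.

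\medskip
\noindent\textbf{Known sets.}\ \ Take
\[
f_i(x)=-\tfrac18\ip{y^{(i)}x^{(i)}}x,\qquad\psi(x)=\tfrac18\sigma(x)+\tfrac\rho2\|x\|^2,\qquad X=\R^d .
\]
By \eqref{eq:known}, $f+\psi=\Phi_\rho$, and one query at $x/8$ gives $f(x)$ and $g(x)$. Also $\gamma\le1$, because $0\in U$. The $g_i$ are constant, so \eqref{eq:coco} holds. The least $m\ge7$ that satisfies \eqref{eq:m} proves Theorem~\ref{thm:known}. Theorem~\ref{thm:clean}(a) is the case $U=\{0\}$.

\medskip
\noindent\textbf{Unknown sets.}\ \ Take
\[
f_i(x)=-M_i(x/8),\qquad g_i(x)=-\tfrac18\zeta_i(x/8),\qquad\psi(x)=\tfrac\rho2\|x\|^2,\qquad X=x_0+4\sqrt{\Lambda/\rho}\;\B,
\]
where $x_0$ is the starting point of the stage. By Theorem~\ref{thm:frame} and strong convexity, $X$ contains the minimizer. Every point of $X+\B$ has norm at least $\varrho:=\|x_0\|-5\sqrt{\Lambda/\rho}$. Choose the least $m\ge7$ that satisfies \eqref{eq:m} and at least one of
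\[
\text{(i)}\quad\xi\ge1/4,\qquad\qquad\text{(ii)}\quad\kappa\varrho\lambda\xi^{s-2}\ge4 .
\]
The method can check these conditions without knowing $\gamma$. In case (i), \eqref{eq:coco} is immediate. In case (ii), let $x,y\in X+\B$ and suppose that $\omega=\|g_i(x)-g_i(y)\|$ exceeds $\xi$. By homogeneity and curvature,
\[
D_i(y,x)=\tfrac18\ip y{\zeta_i(x/8)-\zeta_i(y/8)}\ge\tfrac18\kappa\varrho\,(8\omega)^s\ge\kappa\varrho\,\xi^{s-2}\omega^2\ge\frac{4\omega^2}\lambda .
\]
So \eqref{eq:coco} holds in this case too.

By \eqref{eq:par}, $\xi^2\ge c\rho N/m^4$ and $\lambda\ge c\rho N^2/m^2$ for a universal $c>0$. Hence (i) holds for all $N$ above a threshold $\Ot(1/\rho)$. This proves the bound without curvature. It also bounds the cost of all stages with $\rho>\gamma^2/(2^{14}\Lambda)$ by $\Ot(\Lambda/\gamma^2)$. In the later stages, $\varrho\ge\gamma/(16\rho)$ by Theorem~\ref{thm:frame}. There (ii) follows from
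\[
c\,\kappa\gamma\,\frac{N^2}{m^2}\Bigl(\frac{c\rho N}{m^4}\Bigr)^{(s-2)/2}\ge64,
\]
which holds for all $N$ above a threshold $\Ot\bigl((\kappa\gamma)^{-2/(s+2)}\rho^{-(s-2)/(s+2)}\bigr)$. This proves Theorem~\ref{thm:unknown}. \qed

\subsection{Proofs of Theorems \ref{thm:clean}(b) and \ref{thm:lower}}

In this subsection $N=T+1$ and $d=2N+1$, and the other parameters of Section~\ref{sec:halve} are no longer in use. Let $w_1,\dots,w_T$ be the queries and $w_N$ the output, which we may scale to unit length. Fix a unit vector $u_0$. When $w_t$ is announced, choose a unit vector $u_t$ orthogonal to $u_0,\dots,u_{t-1}$ and to $w_1,\dots,w_t$. Then
\begin{equation}\label{eq:orth}
\ip{u_j}{w_t}=0\qquad\text{for all }j\ge t .
\end{equation}
In each construction we check that the answer to $w_t$ depends only on $w_t$ and $u_0,\dots,u_t$. The answers can then be given as the vectors are chosen, and they agree with the final instance.

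\begin{proof}[Proof of Theorem \ref{thm:clean}(b)]
Let $\vartheta=1/(2\gamma_0N^2)$, so that $N\vartheta^2\le1/4$. Put $q_1=(u_1-\vartheta u_0)/2$ and $q_j=(u_j-u_{j-1})/2$ for $2\le j\le N$. The examples are the $2N$ points $\gamma_0u_0\pm q_j\in\B$, with label $+1$. Then
\[
L(w)=\frac{e^{-\gamma_0\ip{u_0}w}}N\sum_{j=1}^N\cosh\ip{q_j}w,\qquad M(w)=\gamma_0\ip{u_0}w-\max_j|\ip{q_j}w| .
\]
By \eqref{eq:orth}, $\ip{q_j}{w_t}=0$ for $j>t$. Since $\cosh0=1$ and $\sinh0=0$, the answer to $w_t$ does not depend on $u_{t+1},\dots,u_N$.

Clearly $\gamma\le\gamma_0$. The vector $u_0+\vartheta\sum_{j\ge1}u_j$ is orthogonal to every $q_j$, so
\[
\gamma\ge\frac{\gamma_0}{\sqrt{1+N\vartheta^2}}\ge\gamma_0-\frac{\gamma_0N\vartheta^2}2=\gamma_0-\frac1{8\gamma_0N^3}\ge\frac78\gamma_0 .
\]
For the output, \eqref{eq:orth} gives $2\sum_j\ip{q_j}{w_N}=-\vartheta\ip{u_0}{w_N}$. So some $|\ip{q_j}{w_N}|$ is at least $\vartheta|\ip{u_0}{w_N}|/(2N)$. Since $\vartheta/(2N)\le\gamma_0$, we get
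\[
M(w_N)\le\gamma_0-\frac\vartheta{2N}=\gamma_0-\frac1{4\gamma_0N^3}.
\]
Subtracting the two bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $r\in(0,1/8]$, $\delta=r/(128N^2)$, $b_j=1-60j\delta\in(0,1)$ and $q_j=u_j+b_ju_0$. For $t\in[N]$ define
\[
P_t=\conv\bigl(\tfrac12\B\cup\{q_1,\dots,q_t\}\bigr),\qquad F_t(x)=\dist(x,P_t)+\delta\|x\|^2-4\delta,\qquad Q_t=\{x:F_t(x)\le0\}.
\]
Then $P_t\subseteq Q_t\subseteq P_t+4\delta\B$, and every point of $Q_t$ has norm less than $2$. The instance has the single example $u_0/2$, with label $+1$ and perturbation set $-rQ_N$. Thus $Z_1=u_0/2-rQ_N\subseteq\B$. The attack on $w\ne0$ maximizes $\ip wx$ over $x\in Q_N$. At $w=0$ we let it choose $x=0$.

\emph{Curvature.} Let $w$ be a unit vector, and let $x$ maximize $\ip w\cdot$ over $Q_t$. Then $F_t(x)=0$, so $\dist(x,P_t)>0$. Let $\hat x$ be the projection of $x$ onto $P_t$, and let $e=(x-\hat x)/\|x-\hat x\|$. The gradient $\nabla F_t(x)=e+2\delta x$ is a positive multiple of $w$, and its norm is within $4\delta$ of $1$. Hence
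\begin{equation}\label{eq:normal}
\|e-w\|\le8\delta .
\end{equation}
For $x'\in Q_t$, strong convexity gives $0\ge F_t(x')\ge\ip{\nabla F_t(x)}{x'-x}+\delta\|x'-x\|^2$. So $\ip w{x-x'}\ge\frac\delta2\|x-x'\|^2$, and the maximizer is unique. The set $Z_1$ has diameter at most $4r$. Therefore, for $\zeta\in Z_1$,
\begin{equation}\label{eq:curved}
\ip w{\zeta-\zeta_1(w)}\ge\frac\delta{2r}\|\zeta-\zeta_1(w)\|^2\ge\frac{(4r)^{2-s}}{256N^2}\|\zeta-\zeta_1(w)\|^s .
\end{equation}

\emph{Consistency.} Take $w=w_t/\|w_t\|$, with $x,\hat x,e$ as above for $Q_t$, and put $a=\ip{u_0}w$. By \eqref{eq:orth} and \eqref{eq:normal}, $|\ip e{q_j}-b_ja|\le12\delta$ for all $j\ge t$. Since $\hat x$ maximizes $\ip e\cdot$ over $P_t$,
\[
\ip e{\hat x}\ge\max\{\tfrac12,\ b_ta-12\delta\}.
\]
Let $j>t$. If $a\le2/5$, then $\ip e{q_j}\le2/5+12\delta\le1/2$. If $a>2/5$, then $(b_t-b_j)a\ge24\delta$, so $\ip e{q_j}\le b_ta-12\delta$. In both cases $\ip e{q_j}\le\ip e{\hat x}$. Thus $\hat x$ is also the projection of $x$ onto $P_N$. It follows that $F_N$ and $F_t$ have the same value and gradient at $x$, so $x$ is the maximizer over $Q_N$. The answer to $w_t$ therefore depends only on $w_t$ and $u_0,\dots,u_t$.

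\emph{The margin error.} Let $A=\frac12-r\ge\frac38$. Since $q_N\in Q_N$ and $\ip{u_N}{w_N}=0$,
\[
M(w_N)\le(\tfrac12-rb_N)\ip{u_0}{w_N}\le A+60N\delta r .
\]
Now take $w=Au_0-\frac rN\sum_{j\ge1}u_j$, so that $\|w\|^2=A^2+r^2/N$. We have $\ip w{q_j}\le A-r/N$ for all $j$, and $\|w\|/2\le(A+r)/2\le A-r/N$. Therefore
\[
M(w)\ge\frac A2-r\Bigl(A-\frac rN\Bigr)-4\delta r\|w\|=\|w\|^2-4\delta r\|w\| .
\]
Since $\|w\|+A\le1$, we have $\|w\|\ge A+r^2/N$. So $\gamma\ge A+r^2/N-4\delta r\ge3/8$, and
\[
\gamma-M(w_N)\ge\frac{r^2}N-64N\delta r=\frac{r^2}{2N}.
\]
For the first claim choose $4r=(256\kappa N^2)^{-1/(s-2)}$. The hypothesis gives $r\le1/8$, and \eqref{eq:curved} shows that the instance is $(\kappa,s)$-curved. For the second claim choose $r=1/8$.
\end{proof}

\section{Future directions}

Our results count queries in exact arithmetic. The constants and the powers of the logarithm are large, and the method uses a vanishing regularizer internally. It would be valuable to know whether a standard quasi-Newton method has a comparable implicit bias rate. Our lower bounds cover deterministic methods only. For a particular known perturbation set we have not proved a matching lower bound, except in the clean case. Finally, we work with the Euclidean margin throughout. Extending the analysis to the $\ell_q$ geometries of \cite{source}, with features bounded only in the dual norm, would require tracking the curvature of the regularizer as well as that of the loss.

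\end{document}
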